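# Gradient Descent: The Exact Price of Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) with corrupted gradients can be viewed as a game, in which an optimizer fixes the learning rates and an adversary spreads an $l^p$ budget $b$ over $n$ iterations. We ask how corruptions made at different times combine in the final error, and which learning rate sequence best defends against them. For $\mu$-strongly convex, $\beta$-smooth functions and learning rate $1/\beta$, we show that the worst-case error under any sequence of corruption magnitudes is exactly the value of an isotonic regression. We then solve the game asymptotically. For $p=1$, its value is $(\theta/\sin\theta)^2\,b^2/(2\mu n^2)$, where $\cos\theta=\sqrt{\mu/\beta}$, and a cotangent-shaped sequence attains it. The factor $(\theta/\sin\theta)^2$ is always below $\pi^2/4$, whereas every sequence chosen without knowledge of $n$ pays at least $\beta/\mu$. We also find the sharp condition-number-free constant for every $1<p<\infty$.

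## 1. Introduction

Chang et al. [2] introduced adversarial GD (Adv-GD), in which an adversary perturbs the gradients subject to a cumulative budget. They bounded the final error under the Polyak-Łojasiewicz (PL) condition and treated strongly convex functions as a special case. Their coefficients are optimal for the scalar recursion used in their proof. This leaves open what the adversary can actually achieve, because that recursion lets the function be as steep as possible whenever a corruption arrives and as flat as possible afterwards. Convexity does not permit both.

In this work, we determine what a corruption really costs on a smooth strongly convex function, and how the costs of several corruptions combine. The main results are as follows.

- For learning rate $1/\beta$, we find the exact worst-case error, and an attack attaining it, for every horizon and every sequence of corruption magnitudes. For arbitrary learning rates up to $1/\beta$, we give two-sided bounds that are exact in two further settings. (Theorem 3 and Corollary 4)
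- For $p=1$, we find the asymptotic value of the game over all nonnegative learning rate sequences, for every condition number, together with finite time bounds. (Theorem 5)
- For $1<p<\infty$, we find the best constant valid for all condition numbers. The rate $1/(\mu k)$ attains it when $p\ge2$. When $p<2$, it is attained by adding a final decay with exponent $2/p-1$. (Theorem 6)
- For $p=1$, we show that ignoring the horizon costs a factor of the order of the condition number. (Proposition 7)

### 1.1. Motivation

An adversary with a cumulative budget chooses when to strike. An early corruption is multiplied by a large learning rate, but GD has time to repair it. A late corruption moves the iterate less, but is not repaired. A good learning rate sequence balances these threats, and finding the balance requires their true costs. Optimizing a loose bound can give the wrong shape. For example, for $p=1$ and large condition number $\kappa$, the sequence in [2, Corollary 6] is suboptimal on strongly convex functions by a factor of about $16\kappa/\pi^2$.

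### 1.2. Related Work

For $p=1$, [2] proves an error bound of $\mathcal O(n^{-2}+b/n+b^2/n^2)$ for smooth PL functions with bounded gradients. Gösgens and Van Parys [8] design near-optimal subgradient methods under an $l^2$ budget for nonsmooth Lipschitz convex functions. Schmidt et al. [13] allow arbitrary error magnitudes. In our notation, their strongly convex distance bound gives $\kappa(\sum_kv_k)^2$ in place of the right side of (3), which can be too large by a factor of nearly $\kappa$. Absolute errors in accelerated methods are studied in [12], and relative errors in [4].

Without corruption, the exact rate of GD with a constant learning rate was established by Drori and Teboulle [6] and Kim [10], the latter proving a conjecture of [14]. The worst cases there are Huber functions, which we also use.

The closest techniques are those of Grimmer and Shen [9] and Condat and Richtárik [3], who find the exact worst case of stochastic GD and its proximal version on convex functions. They use a Moreau envelope with a shrinking parameter for the upper bound, and a separable sum of Huber functions for the lower bound. Both devices appear below, and Lemma 10 with $\mu=0$ and $t'\ge0$ is contained in [3, Lemma 3.2]. Their noise has zero mean, so the costs of different iterations simply add. Adversarial corruptions reinforce one another. To capture this, we extend the envelope inequality to strong convexity and to negative parameters, and let an isotonic regression choose both the parameters and the attack.

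Linearly decaying learning rates arise in last-iterate analyses of subgradient methods [5, 15]. A condition number penalty for an unknown horizon is known in stochastic least squares [7]. To our knowledge, the isotonic formula and the game constants below are new.

## 2. The Adv-GD Game on Strongly Convex Functions

Write $\mathbf g=\nabla f$, let $\mathbf x^*$ be the minimizer of $f$, and let $\|\cdot\|$ be the Euclidean norm. The corrupted iteration is
$$\mathbf x_k=\mathbf x_{k-1}-\eta_k\big(\mathbf g(\mathbf x_{k-1})+\boldsymbol\xi_k\big),\qquad k=1,\dots,n.\tag{1}$$

**Definition 1 (Function Class)** *For $0<\mu<\beta$, the class $\mathcal F_{\mu,\beta}$ consists of the $\mu$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $\beta$-Lipschitz gradient, in any dimension $d$. We set $\kappa=\beta/\mu$ and $\rho=1-1/\kappa$.*

**Performance Measure:** Given learning rates, an initial radius $R\ge0$ and magnitudes $c_1,\dots,c_n\ge0$, define
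$$E_n(c)=\sup\big\{f(\mathbf x_n)-f(\mathbf x^*):\ f\in\mathcal F_{\mu,\beta},\ \|\mathbf x_0-\mathbf x^*\|\le R,\ \|\boldsymbol\xi_k\|\le c_k\big\}.$$

**Budget Constraint:** The adversary may use any magnitudes with $\|(c_k)_{k=1}^n\|_p\le b$. This is the constraint of [2] with a constant budget function. Our upper bounds apply to every budget function by taking $b=b(n)$.

**Value of the Game:** The worst-case error of a learning rate sequence, and the value of the game, are
$$r_n=\sup_{\|(c_k)_{k=1}^n\|_p\le b}E_n(c),\qquad r_n^*=\inf_{\eta_1,\dots,\eta_n\ge0}r_n.$$

We call a sequence *short* if $0<\eta_k\le1/\beta$ for all $k$. We regard the initialization as a corruption at time $0$, outside the budget, by setting $\eta_0=1/\beta$ and $c_0=\beta R$.

| Symbol | Definition |
|---|---|
| $\lambda_k$, $-1\le k\le n$ | $\prod_{i=k+1}^n(1-\mu\eta_i)$ |
| $a_k$, $0\le k\le n$ | $\mu\eta_k\lambda_k=\lambda_k-\lambda_{k-1}$ |
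| $v_k$ | $a_kc_k$, so that $v_0=\mu R\lambda_0$ |
| $W_k$ | $1-\rho\lambda_k^2$ |
| $\widetilde W_k$ | $1-(1-\mu\eta_k)\lambda_k^2=1-\lambda_{k-1}\lambda_k$ |
| $p'$ | conjugate exponent of $p$ |
| $\wedge,\ \vee$ | minimum, maximum |

Table 1: Notations

For a short sequence, $W$ and $\widetilde W$ are positive and strictly decreasing, $W_k\ge1/\kappa$, and $W_0=\widetilde W_0$.

**Definition 2 (Isotonic Energy)** *For $v_0,\dots,v_n\ge0$ and $T_0>\dots>T_n>T_{n+1}=0$, let $w_k=T_k-T_{k+1}$ and*
$$\mathcal I(v;T)=\max_{0\le m_0\le\dots\le m_n}\ \sum_{k=0}^n\big(2v_km_k-w_km_k^2\big).\tag{2}$$

The maximizer is the isotonic regression of $(v_k/w_k)$ with weights $w_k$. The pool-adjacent-violators algorithm computes it in linear time [1].

## 3. Exact Minimax Errors under the Adv-GD Framework

We begin with the error under prescribed corruption magnitudes. The proofs are in Appendix A.

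**Theorem 3 (Adv-GD: Error under Prescribed Magnitudes)** For every short sequence, every $R\ge0$ and all $c_1,\dots,c_n\ge0$,
$$\boxed{\ \mathcal I(v;W)\ \le\ 2\mu E_n(c)\ \le\ \mathcal I(v;\widetilde W)\wedge\Big(\sum_{k=0}^n\frac{v_k}{\sqrt{W_k}}\Big)^2.\ }\tag{3}$$
The lower bound is realized by an explicit instance of dimension at most $n+1$.

**Corollary 4 (Adv-GD: Exact Finite Time Errors)**

(a) If $\eta_k=1/\beta$ for all $k$, then for all $R$ and $c$,
$$E_n(c)=\frac{\mathcal I(v;W)}{2\mu},\qquad v_k=\frac{\rho^{n-k}c_k}{\kappa},\qquad W_k=1-\rho^{2(n-k)+1}.$$

(b) For every short sequence, if $p=\infty$ and $b(1-\rho\lambda_0)\le\mu R$, then
$$r_n=\frac{\big(\mu R\lambda_0+b(1-\lambda_0)\big)^2}{2\mu(1-\rho\lambda_0^2)}.$$

(c) For every short sequence, if $p=1$ and $R=0$, then $r_n=\dfrac{b^2}{2\mu}\max_{1\le k\le n}\dfrac{a_k^2}{W_k}$.

Part (a) describes how corruptions combine. The isotonic regression divides time into blocks $B$ on which $m$ is constant, and
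$$\mathcal I(v;W)=\sum_B\frac{(\sum_{k\in B}v_k)^2}{\sum_{k\in B}w_k}.$$
Thus corruptions add linearly within a block and in squares across blocks. The optimal attack opens one new coordinate at the start of each block with $m>0$. Part (b) covers the classical model of uniformly bounded gradient errors. For $b=0$ and a constant short learning rate, it recovers the rate in [10].

We next let the optimizer choose the learning rates.

**Theorem 5 (Adv-GD: Value of the Game with $p=1$)** Let $p=1$ and $b,R>0$. Set $\theta=\arccos(\kappa^{-1/2})$ and $\Theta=\theta/\sin\theta\in(1,\pi/2)$. For every $n$,
$$r_n^*\ge\frac1{2\mu}\Big(\frac{\Theta b}{n+\Theta b/(\mu R)}\Big)^2.\tag{4}$$
Conversely, write $n=n_0+N$ with $n_0\ge0$ and $N\ge1$. Take $\eta_k=1/\beta$ for $k\le n_0$, and
$$\eta_{n_0+i}=\frac1\mu\Big(1-\frac{\sin((i-1)\theta/N)}{\sin(i\theta/N)}\Big)\wedge\frac1\beta,\qquad 1\le i\le N.\tag{5}$$
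Then
$$\sqrt{r_n}\le\sqrt{\frac\beta2}\,\rho^{n_0}R+\Big(1+\frac{\sqrt\kappa}N\Big)\frac{\Theta b}{\sqrt{2\mu}\,N}.\tag{6}$$
Choosing $n_0=\lceil\sqrt n\,\rceil$ therefore gives, as $n\to\infty$,
$$\boxed{\ r_n^*=(1+o(1))\Big(\frac{\theta}{\sin\theta}\Big)^2\frac{b^2}{2\mu n^2}.\ }$$

The sequence (5) depends on neither $b$ nor $R$. Where it is not clipped, it is approximately $\frac{\theta}{\mu N}\cot\frac{i\theta}N$. It starts like $1/(\mu i)$ and, for large $\kappa$, ends like a linear decay to zero.

For $1<p<\infty$, let $\check F$ be the greatest convex minorant of $F(z)=(1-z^2)^{p'/2}$ on $[0,1]$. Define
$$\varphi=-\check F',\qquad I_p=\int_0^1\varphi(z)^{1-p}\,dz,\qquad V_p=I_p^{2/p}.$$
Let $z_p:[0,1]\to[0,1]$ be given by $\int_0^{z_p(\tau)}\varphi^{1-p}=I_p\tau$.

**Theorem 6 (Adv-GD: Sharp Constants with $p>1$)** Fix $1<p<\infty$ and $\mu,b,R>0$. For every $\kappa>1$, the learning rates
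$$\eta_k=\frac1\mu\Big(1-\frac{z_p((k-1)/n)}{z_p(k/n)}\Big)\wedge\frac1\beta\tag{7}$$
satisfy $\limsup_n 2\mu n^{2/p}r_n/b^2\le V_p$. The constant is sharp:

- For $p\ge2$, we have $V_p=1$, and $2\mu n^{2/p}r_n^*/b^2\to1$ for every $\kappa$.
- For $1<p<2$, we have $V_p>1$, and $\lim_{\kappa\to\infty}\liminf_n2\mu n^{2/p}r_n^*/b^2=V_p$.

For $p\ge2$, (7) is $\frac1{\mu k}\wedge\frac1\beta$. For $1<p<2$, it follows this rule for a fixed fraction of the horizon, and is then of order $\frac1{\mu n}\big(\frac{n-k+1}n\big)^{2/p-1}$.

The sequence (5) uses the horizon, and this cannot be avoided.

**Proposition 7 (The Cost of an Unknown Horizon)** *Let $p=1$ and $b,R>0$. Every nonnegative sequence $(\eta_k)_{k=1}^\infty$ that is independent of $n$ satisfies*
$$\limsup_n\,2\mu n^2r_n/b^2\ge\kappa.$$
*For the sequence $\eta_k=\frac1\mu\big(1-(\frac k{k+1})^\omega\big)\wedge\frac1\beta$ of [2] with $\omega>1$, the limit exists and equals $\omega^2\kappa$.*

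**Remark 8** *No method that observes only corrupted gradients improves on (5) by more than an asymptotic factor $\pi^2/4$, for any $p<\infty$. Let $\delta=bn^{-1/p}\le\mu R$ and $x_0=0$. By the standard two-point argument, an adversary with $c_k=\delta$ can report $\mu x$ for both functions $\frac\mu2(x\pm\delta/\mu)^2$, forcing error at least $\delta^2/(2\mu)$ on one of them. On the other hand, $\sum_{k\ge1}c_k\le n\delta$ for every admissible attack, so (6) gives error at most $(\Theta^2+o(1))\delta^2/(2\mu)$. The same comparison holds for the growing budgets of [2] whenever $b(k)k^{-1/p}$ decreases to zero.*

**Remark 9** *Theorem 3 extends to smooth convex functions with a minimizer. Divide (3) by $\mu$ and let $\mu\to0$, applying the upper bounds to $\rho f+\frac\mu2\|\cdot-\mathbf x^*\|^2$. With $S_k=\sum_{i>k}\eta_i$, the quantities $v_k/\mu$, $W_k/\mu$ and $\widetilde W_k/\mu$ tend to $\eta_kc_k$, $2S_k+1/\beta$ and $2S_k+\eta_k$. For example, Corollary 4(b) becomes $r_n=(R+bS_0)^2/(4S_0+2/\beta)$ whenever $b(S_0+1/\beta)\le R$.*

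## 4. Conclusion

On smooth strongly convex functions, adversarial corruptions combine according to an isotonic regression. This description gives exact errors, explicit attacks and asymptotically optimal learning rates. With a known horizon, the condition number affects the leading constant by a factor of at most $\pi^2/4$.

Two cases are not settled here. The bounds in (3) need not coincide for general magnitudes when some learning rates are below $1/\beta$. For $1<p<2$, we determined the constant in the limit of large $\kappa$, but not at each fixed $\kappa$. Our upper bounds use convexity and make no claim about general PL functions.

## References

[1] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

[2] F.-C. Chang, F. Nabiei, P.-Y. Wu, A. Cioba, S. Vakili, and A. Bernacchia. Gradient descent: Robustness to adversarial corruption. *NeurIPS Workshop on Optimization for Machine Learning*, 2022.

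[3] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. *arXiv:2611.32428*, 2026.

[4] E. de Klerk, F. Glineur, and A. B. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM Journal on Optimization*, 30(3), 2020.

[5] A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. *arXiv:2310.07831*, 2024.

[6] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

[7] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

[8] M. Gösgens and B. P. G. Van Parys. Subgradient methods for nonsmooth convex functions with adversarial errors. *arXiv:2510.03072*, 2025.

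[9] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. *arXiv:2610.42048*, 2026.

[10] J. Kim. A proof of the exact convergence rate of gradient descent. *arXiv:2412.04427*, 2024.

[11] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[12] Y. Liu and S. Davanloo Tajbakhsh. Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound. Preprint, 2024.

[13] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[15] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*, 35(3):2182–2201, 2025.

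## Appendix A. Proofs of the Theoretical Results

We first prove Theorem 3. Normalize $\mathbf x^*=\mathbf 0$ and $f(\mathbf 0)=0$. By standard convex duality [11], the conjugate $f^*$ is differentiable and $(1/\beta)$-strongly convex, with minimum $f^*(\mathbf 0)=0$. For $t\ge-1/\beta$, define
$$M_t(\mathbf x)=\sup_{\mathbf y}\Big\{\langle\mathbf y,\mathbf x\rangle-f^*(\mathbf y)-\frac t2\|\mathbf y\|^2\Big\}\in[0,\infty].$$
Then $M_0=f$, $M_t(\mathbf 0)=0$, and $M_t$ is nonincreasing in $t$. For $t>0$, it is the Moreau envelope $\min_{\mathbf u}\{f(\mathbf u)+\|\mathbf x-\mathbf u\|^2/(2t)\}$.

We use two bounds on the effect of a displacement $\mathbf u$:
$$M_{t+s}(\mathbf x+\mathbf u)\le M_t(\mathbf x)+\frac{\|\mathbf u\|^2}{2s}\qquad(s>0),\tag{8}$$
$$\sqrt{2M_t(\mathbf x+\mathbf u)}\le\sqrt{2M_t(\mathbf x)}+\frac{\|\mathbf u\|}{\sqrt{t+1/\beta}}\qquad(t\ge0).\tag{9}$$
The first follows from $\langle\mathbf y,\mathbf u\rangle-\frac s2\|\mathbf y\|^2\le\|\mathbf u\|^2/(2s)$. For the second, $M_t$ is nonnegative and $L$-smooth with $L=(t+1/\beta)^{-1}$. Hence $\|\nabla M_t\|\le\sqrt{2LM_t}$, and the smoothness inequality gives (9).

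The following three lemmas are proved in Section A.1.

**Lemma 10** *Let $0<\eta\le1/\beta$, $t'\ge-\eta$, and $1+\mu t=(1+\mu t')/(1-\mu\eta)^2$. Then, for all $\mathbf x$,*
$$\boxed{\ M_{t'}\big(\mathbf x-\eta\,\mathbf g(\mathbf x)\big)\le M_t(\mathbf x).\ }$$

**Lemma 11** *Let $0\le j\le n$. Suppose all learning rates are nonnegative and $\mu\eta_k\le1$ for $k>j$. Given $u_j,\dots,u_n\ge0$, set $u_k=0$ for $k<j$. There is a one-dimensional $h\in\mathcal F_{\mu,\beta}$, with minimum $h(0)=0$, on which (1) with $x_0=\eta_0u_0$ and $\xi_k=-u_k$ gives*
$$2\mu\,h(x_n)\ge\frac1{W_j}\Big(\sum_{k\ge j}a_ku_k\Big)^2.$$

**Lemma 12** *Let $m$ be the maximizer in (2), and set $m_{-1}=0$. Then $\mathcal I(v;T)=\sum_kv_km_k=\sum_kw_km_k^2$. Whenever $m_j>0$,*
$$U_j:=\sum_{k\ge j}\frac{v_k}{m_k}\le T_j,$$
*with equality if $m_j>m_{j-1}$. If all $v_k$ are positive, so are all $m_k$.*

**The Isotonic Upper Bound:** The error $E_n$ is nondecreasing in $R$ and in each $c_k$, and $\mathcal I$ is continuous in $v$. We may therefore assume that all $v_k>0$. Apply Lemma 12 with $T=\widetilde W$, put $U_{n+1}=0$, and define
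$$1+\mu t_k'=\frac{1-U_k}{\lambda_k^2},\qquad1+\mu t_k=\frac{1-U_{k+1}}{\lambda_k^2},\qquad0\le k\le n.$$
The inequality $U_k\le\widetilde W_k$ says exactly that $t_k'\ge-\eta_k$. Moreover,
$$t_n=0,\qquad t_k-t_k'=\frac{v_k}{\mu m_k\lambda_k^2}>0,\qquad1+\mu t_{k-1}=\frac{1+\mu t_k'}{(1-\mu\eta_k)^2}\quad(k\ge1).$$

Let $\mathbf x_0^\circ=\mathbf 0$ and $\mathbf x_k^\circ=\mathbf x_{k-1}-\eta_k\mathbf g(\mathbf x_{k-1})$. Then $\|\mathbf x_k-\mathbf x_k^\circ\|\le\eta_kc_k=v_k/(\mu\lambda_k)$, so (8) gives
$$M_{t_k}(\mathbf x_k)\le M_{t_k'}(\mathbf x_k^\circ)+\frac{v_km_k}{2\mu}.$$
The first term on the right is zero for $k=0$. For $k\ge1$, it is at most $M_{t_{k-1}}(\mathbf x_{k-1})$ by Lemma 10. Chaining these inequalities yields
$$2\mu f(\mathbf x_n)\le\sum_kv_km_k=\mathcal I(v;\widetilde W).$$

**The Second Upper Bound:** Now take $1+\mu t_k=\lambda_k^{-2}$. Then $t_k\ge t_n=0$ and $t_k+1/\beta=W_k/(\mu\lambda_k^2)$. By (9),
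$$\sqrt{2\mu M_{t_k}(\mathbf x_k)}\le\sqrt{2\mu M_{t_k}(\mathbf x_k^\circ)}+\frac{v_k}{\sqrt{W_k}}.$$
Again $M_{t_0}(\mathbf x_0^\circ)=0$, and Lemma 10 gives $M_{t_k}(\mathbf x_k^\circ)\le M_{t_{k-1}}(\mathbf x_{k-1})$. Chaining proves the bound.

**The Lower Bound:** Apply Lemma 12 with $T=W$. If $m=0$, there is nothing to prove. Otherwise, let $\sigma_j=(m_j^2-m_{j-1}^2)^{1/2}$ and introduce one coordinate for each $j$ with $\sigma_j>0$. In that coordinate, use the function of Lemma 11 with
$$u_k=c_k\sigma_j/m_k\qquad(k\ge j).$$
The separable sum $f$ of these functions belongs to $\mathcal F_{\mu,\beta}$. Since $\sum_{j\le k}\sigma_j^2=m_k^2$, we have $\|\boldsymbol\xi_k\|\le c_k$ and $\|\mathbf x_0\|\le R$. The coordinates evolve independently, and $U_j=W_j$ whenever $\sigma_j>0$. Therefore
$$2\mu f(\mathbf x_n)\ge\sum_{j:\sigma_j>0}\frac{\sigma_j^2U_j^2}{W_j}=\sum_j\sigma_j^2W_j=\sum_kw_km_k^2=\mathcal I(v;W).$$
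This proves Theorem 3. ∎

### A.1. Proofs of Lemmas 10–12

**Lemma 10.** Note that $1+\mu t'\geq 1-\mu\eta>0$, and hence $t>0$. Let $\mathbf x^+=\mathbf x-\eta\mathbf g(\mathbf x)$, and first assume $t'>-\eta$.

The supremum defining $M_{t'}(\mathbf x^+)$ is then attained at some $\mathbf y$. With $\mathbf u=\nabla f^*(\mathbf y)$, we have
$$\mathbf y=\mathbf g(\mathbf u),\qquad\mathbf x^+=\mathbf u+t'\mathbf y,\qquad M_{t'}(\mathbf x^+)=f(\mathbf u)+\frac{t'}2\|\mathbf y\|^2.$$
Set $\mathbf w=\mathbf x-\mathbf u$ and $\mathbf e=\mathbf g(\mathbf x)-\mathbf y-\mu\mathbf w$. The identity $\mathbf w=\eta\mathbf g(\mathbf x)+t'\mathbf y$ becomes
$$(1-\mu\eta)\mathbf w=\eta\mathbf e+(\eta+t')\mathbf y.\tag{10}$$
The function $f-\frac\mu2\|\cdot\|^2$ is convex and $(\beta-\mu)$-smooth, so cocoercivity gives $\|\mathbf e\|^2\le(\beta-\mu)\langle\mathbf e,\mathbf w\rangle$. Taking the inner product of (10) with $\mathbf e$,
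$$(\eta+t')\langle\mathbf e,\mathbf y\rangle=(1-\mu\eta)\langle\mathbf e,\mathbf w\rangle-\eta\|\mathbf e\|^2\ge(1-\beta\eta)\langle\mathbf e,\mathbf w\rangle\ge0.$$
Thus $\langle\mathbf e,\mathbf y\rangle\ge0$. Equation (10) also gives $(1-\mu\eta)(\mathbf y+\mu\mathbf w)=(1+\mu t')\mathbf y+\mu\eta\mathbf e$, so
$$\|\mathbf y+\mu\mathbf w\|^2\ge(1+\mu t)(1+\mu t')\|\mathbf y\|^2.$$

By strong convexity, $f$ lies above the quadratic $f(\mathbf u)+\langle\mathbf y,\cdot-\mathbf u\rangle+\frac\mu2\|\cdot-\mathbf u\|^2$. Taking Moreau envelopes of both functions,
$$M_t(\mathbf x)\ge f(\mathbf u)-\frac{\|\mathbf y\|^2}{2\mu}+\frac{\|\mathbf y+\mu\mathbf w\|^2}{2\mu(1+\mu t)}\ge f(\mathbf u)+\frac{t'}2\|\mathbf y\|^2=M_{t'}(\mathbf x^+).$$
The case $t'=-\eta$ follows because $M_{-\eta}=\sup_{t'>-\eta}M_{t'}$, the parameter $t$ increases with $t'$, and $M_t$ is nonincreasing in $t$. ∎

**Lemma 11.** Let $C=\sum_{k\ge j}a_ku_k$ and $s=\lambda_jC/W_j\ge0$. Define $h$ by $h(0)=0$ and
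$$h'(x)=\beta x\wedge(\mu x+\rho s).$$
Then $h\in\mathcal F_{\mu,\beta}$ and $h'(0)=0$. In the variable $y=\mu x+\rho s$, the breakpoint is $y=s$, and $2\mu h=y^2-\rho s^2$ for $y\ge s$.

The iterate stays at zero before time $j$, so $y_j=\rho s+\mu\eta_ju_j$. Since $h'(x)\le y$ everywhere,
$$y_k\ge(1-\mu\eta_k)y_{k-1}+\mu\eta_ku_k\qquad(k>j).$$
It follows that $y_n\ge\rho s\lambda_j+C=C/W_j\ge s$. Hence $2\mu h(x_n)\ge(C/W_j)^2-\rho s^2=C^2/W_j$. ∎

**Lemma 12.** Consider a maximal block on which $m$ is constant. Slightly raising $m$ on a final segment of the block is feasible, so $\sum(v_k-w_km_k)\le0$ over every such segment. If the block has value zero, this forces $v$ to vanish on it. If its value is positive, lowering the whole block is also feasible, so the sum over the whole block is zero.

Multiplying the whole-block identities by the block values gives $\sum v_km_k=\sum w_km_k^2$, and both sums equal $\mathcal I(v;T)$. Dividing the segment inequalities by the block values and summing from $j$ onward gives the claims about $U_j$. ∎

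### A.2. Proof of Corollary 4

In (a), we have $W=\widetilde W$, so the isotonic bounds coincide.

In (c), the second upper bound in (3) gives one inequality. Lemma 11, with the whole budget spent at a maximizing index, gives the other.

In (b), we may take $c_k=b$ for $k\ge1$. Put
$$\bar m=\frac{\sum_kv_k}{W_0}=\frac{\mu R\lambda_0+b(1-\lambda_0)}{1-\rho\lambda_0^2}.$$
The hypothesis is equivalent to $\bar m\ge b$. Hence, for $j\ge1$,
$$\sum_{k\ge j}v_k=b(1-\lambda_{j-1})\le\bar m\widetilde W_j,$$
while $\sum_{k\ge0}v_k=\bar m\widetilde W_0$. Summation by parts, with $w_k=\widetilde W_k-\widetilde W_{k+1}$, gives $\sum v_km_k\le\bar m\sum w_km_k$ for every feasible $m$. Since $2\bar mm_k-m_k^2\le\bar m^2$, we obtain $\mathcal I(v;\widetilde W)\le\bar m^2W_0$. The constant choice $m_k=\bar m$ gives $\mathcal I(v;W)\ge\bar m^2W_0$. ∎

### A.3. Proof of Theorem 5 (The Game with $p=1$)

**Constraints on an Arbitrary Sequence:** This step applies to every $p$. Fix nonnegative learning rates and set $\epsilon=\sqrt{2\mu r_n}/b$. Let $J$ be the last index $k\ge1$ with $\mu\eta_k\ge1$, or $J=1$ if there is none. Then $\lambda_J>0$ and $\lambda_{J-1}\le\lambda_J\le\dots\le\lambda_n=1$.

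The number $\ell=\lambda_{J-1}\vee0$ is either $0$ or $\lambda_0$. Uncorrupted GD on $\frac\mu2x^2$ from $x_0=R$ therefore shows that
$$\ell\le\frac{\epsilon b}{\mu R}.\tag{11}$$
Lemma 11, with $u$ attaining equality in Hölder's inequality, gives
$$\|(a_k)_{k\ge j}\|_{p'}\le\epsilon\sqrt{1-\rho\lambda_j^2},\qquad J\le j\le n.\tag{12}$$

**Lower Bound:** For $p=1$, (12) yields
$$n\epsilon\ge\sum_{j=J}^n\frac{\lambda_j-\lambda_{j-1}}{\sqrt{1-\rho\lambda_j^2}}\ge\int_\ell^1\frac{dz}{\sqrt{1-\rho z^2}}\ge(1-\ell)\Theta.$$
Here we used that the integrand is increasing, and that its integral over $[0,1]$ is $\Theta$ because $\rho=\sin^2\theta$. Together with (11), this proves (4).

**The Effect of Clipping:** Let $z:[0,1]\to[0,1]$ be a concave increasing bijection, and write $z_i=z(i/N)$. Take $\eta_k=1/\beta$ for $k\le n_0$, and
$$\eta_{n_0+i}=\frac{z_i-z_{i-1}}{\mu z_i}\wedge\frac1\beta.$$
The ratio $(z_i-z_{i-1})/z_i$ is nonincreasing and equals $1$ at $i=1$. Let $i_*$ be the last index at which it is at least $1/\kappa$. Telescoping gives
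$$\lambda_{n_0+i}=z_i,\qquad a_{n_0+i}\le z_i-z_{i-1}\qquad(i\ge i_*),\tag{13}$$
with equality in the second relation for $i>i_*$. For $k\le n_0+i_*$, we have $a_k=\lambda_k/\kappa$, so $a_k/\sqrt{W_k}$ is increasing on that range.

**Upper Bound:** Take $z(\tau)=\sin(\theta\tau)/\sin\theta$, which gives (5), and put $\delta=\theta/N$. For $i\ge i_*$, we have $\sqrt{W_{n_0+i}}=\cos(i\delta)$. Thus
$$\frac{a_{n_0+i}}{\sqrt{W_{n_0+i}}}\le\frac{\sin\delta+(1-\cos\delta)\tan(i\delta)}{\sin\theta}\le\frac\Theta N\Big(1+\frac{\theta\tan\theta}{2N}\Big)\le\frac\Theta N\Big(1+\frac{\sqrt\kappa}N\Big).$$
By the monotonicity just noted, the last expression also bounds all earlier ratios. Finally, $v_0/\sqrt{W_0}\le\sqrt\kappa\,\mu R\rho^{n_0}$. The second upper bound in (3) now gives (6). ∎

### A.4. Proof of Theorem 6 (The Game with $p>1$)

On $(0,1)$, the sign of $F''(z)$ is that of $(p'-1)z^2-1$.

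If $p\ge2$, then $F$ is concave. Hence $\check F(z)=1-z$, $V_p=1$ and $z_p(\tau)=\tau$.

If $1<p<2$, then $F$ is concave and then convex, with $F'(0)=F'(1)=0$. Hence there is $\zeta\in(0,1)$ such that $\check F$ equals $F$ on $[\zeta,1]$ and follows the tangent at $\zeta$ on $[0,\zeta]$, with $\check F(0)=1$. Since $\varphi$ is nonconstant and has integral $1$, Jensen's inequality gives $V_p>1$.

For $1<p\le2$, the function $\varphi$ is continuous, nonincreasing and of order $(1-z)^{p'/2-1}$. So $I_p$ is finite, and $z=z_p$ is concave and Lipschitz, with
$$\dot z=I_p\,\varphi(z)^{p-1},\qquad1-z(\tau)\asymp(1-\tau)^{2/p},\qquad\dot z(\tau)\asymp(1-\tau)^{2/p-1}.\tag{14}$$
Here and below, implicit constants depend only on $p$ and $\kappa$.

**Upper Bound for $1<p\le2$:** Use (13) with $n_0=0$ and $N=n$, and let $K=\{k:i_*<k\le n-n^{1/3}\}$.

We first discard the indices outside $K$. We have $z_{i_*}\le\kappa(z_{i_*}-z_{i_*-1})=\mathcal O(1/n)$. Together with (14), this gives
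$$\sum_{k\notin K}a_k=\mathcal O\big(n^{-1}+n^{-4/(3p)}\big)=o(n^{-1/p}).$$
The $k$-th GD map is $(1-\mu\eta_k)$-Lipschitz, and $\sqrt{2\mu f}$ is $\sqrt{\mu\beta}$-Lipschitz by (9). Starting at $\mathbf x^*$ and deleting the corruptions outside $K$ therefore changes $\sqrt{2\mu f(\mathbf x_n)}$ by at most
$$\sqrt\kappa\sum_{k\notin K}a_kc_k=(b\vee\beta R)\,o(n^{-1/p}).\tag{15}$$

Now suppose that $v$ is supported on $K$. Let $\hat a_k=a_k\mathbf 1_{k\in K}$ and
$$\Gamma=\max_{j\in K}\frac{\|(a_k)_{k\ge j}\|_{p'}^2}{\widetilde W_j}.$$
Since $\widetilde W$ is decreasing, $\|(\hat a_k)_{k\ge j}\|_{p'}^2\le\Gamma\widetilde W_j$ for every $j$. For a feasible $m$ in (2) with $T=\widetilde W$, write $\sigma_j^2=m_j^2-m_{j-1}^2$. Hölder's inequality and the triangle inequality in $l^{p'/2}$ give
$$\Big(\sum_kv_km_k\Big)^2\le b^2\big\|(\hat a_k^2m_k^2)_k\big\|_{p'/2}\le b^2\sum_j\sigma_j^2\|(\hat a_k)_{k\ge j}\|_{p'}^2\le b^2\Gamma\sum_kw_km_k^2.$$
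Hence $\mathcal I(v;\widetilde W)\le b^2\Gamma$.

It remains to bound $\Gamma$. For $k>i_*$, Jensen's inequality and $(p-1)(p'-1)=1$ give
$$a_k^{p'}\le n^{1-p'}\int_{(k-1)/n}^{k/n}\dot z^{\,p'}d\tau=(I_p/n)^{p'-1}\big(\check F(z_{k-1})-\check F(z_k)\big).$$
Summing and using $\check F\le F$, we obtain for $j\in K$
$$\|(a_k)_{k\ge j}\|_{p'}^2\le V_p\,n^{-2/p}(1-z_{j-1}^2).$$
By (14), $a_j/(1-z_{j-1})=\mathcal O(1/(n-j+1))=\mathcal O(n^{-1/3})$ on $K$. Therefore
$$\widetilde W_j=1-z_{j-1}^2-z_{j-1}a_j\ge\big(1-\mathcal O(n^{-1/3})\big)(1-z_{j-1}^2).$$
So $\Gamma\le(1+o(1))V_pn^{-2/p}$. Theorem 3 and (15) now yield
$$\sqrt{2\mu r_n}\le\big(\sqrt{V_p}\,b+o(1)(b\vee\beta R)\big)n^{-1/p},\tag{16}$$
where the $o(1)$ term does not depend on $b$ or $R$.

**Upper Bound for $p>2$:** The sequence (7) is the same as for $p=2$. Apply (16) with exponent $2$ and budget $n^{1/2-1/p}b$.

**Lower Bound for $p\ge2$:** Hölder's inequality and (12) give $1-\ell\le\sum_{k\ge J}a_k\le n^{1/p}\epsilon$. By (11), every nonnegative sequence has $\epsilon\ge(n^{1/p}+b/(\mu R))^{-1}$, which matches the upper bound.

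**Lower Bound for $1<p<2$:** For $\Lambda>0$, let $\psi=\varphi^{-p}\wedge\Lambda$. This function is continuous and nondecreasing on $[0,1]$. Put $F_\rho(z)=(1-\rho z^2)^{p'/2}$. By (12),
$$\sum_{k\ge J}a_k^{p'}\psi(\lambda_k)=\psi(0)\sum_{k\ge J}a_k^{p'}+\int_0^1\sum_{k\ge J:\,\lambda_k\ge z}a_k^{p'}\,d\psi(z)\le\epsilon^{p'}D_\rho,$$
where $D_\rho=\psi(0)+\int_0^1F_\rho\,d\psi$. Monotonicity of $\psi$ and Hölder's inequality then give
$$\int_\ell^1\psi^{1/p'}dz\le\sum_{k\ge J}a_k\psi(\lambda_k)^{1/p'}\le n^{1/p}\epsilon\,D_\rho^{1/p'}.$$
Since $r_n^*\to0$, (11) shows that $\ell\to0$ along nearly optimal sequences. Hence
$$\liminf_n\frac{n^{1/p}\sqrt{2\mu r_n^*}}b\ge D_\rho^{-1/p'}\int_0^1\psi^{1/p'}dz.$$

As $\kappa\to\infty$, $F_\rho\to F$ uniformly. The measure $d\psi$ is supported on $[\zeta,1]$, where $F=\check F$. Integration by parts gives
$$D_\rho\to\psi(0)+\int_0^1\check F\,d\psi=\int_0^1\psi\varphi\,dz\le I_p.$$
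Finally, $\int_0^1\psi^{1/p'}dz\to I_p$ as $\Lambda\to\infty$. The resulting lower bound is $I_p^{1-1/p'}=\sqrt{V_p}$, which matches (16). ∎

### A.5. Proof of Proposition 7

Starting at the minimizer of $\frac\beta2x^2$ and spending the whole budget at time $n$ gives
$$2\mu r_n\ge\kappa(\mu\eta_n)^2b^2.\tag{17}$$
Suppose the upper limit in the proposition is less than $\kappa$. Then $r_n=\mathcal O(n^{-2})$, and by (17) there is $\alpha\in(0,1)$ with $\mu\eta_n\le\alpha/n$ for all large $n$.

Choose $\gamma\in(\mu,\beta)$ such that $\alpha'=\alpha\gamma/\mu<1$ and $\gamma\eta_k\ne1$ for every $k$. The last condition excludes only countably many values. Uncorrupted GD on $\frac\gamma2x^2$ from $x_0=R$ has
$$|x_n|=R\prod_{k\le n}|1-\gamma\eta_k|=\Omega(n^{-\alpha'}),$$
which contradicts $r_n=\mathcal O(n^{-2})$.

For the sequence of [2], there is a $k_0$ independent of $n$ such that $\lambda_k=(\frac{k+1}{n+1})^\omega$ for $k\ge k_0$. Thus $a_k\le\omega/(n+1)$ for $k>k_0$, and $a_k=\mathcal O(n^{-\omega})$ for $k\le k_0$. Since $W_k\ge1/\kappa$ and $\omega>1$, the second upper bound in (3) gives
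$$2\mu r_n\le(1+o(1))\,\omega^2\kappa\,b^2/n^2.$$
As $n\mu\eta_n\to\omega$, (17) gives the matching lower bound. ∎
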